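# Calcium dynamics in neurons with membrane contacts: a sharp threshold for uniqueness and for the stability of an implicit-explicit finite element scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Queisser proved that a model of calcium in a neuron with endoplasmic reticulum (ER) is well posed, and that an implicit-explicit finite element scheme converges under a mesh-independent step condition. They assume that the ER does not touch the plasma membrane. We determine how far these results extend as the gap $\varepsilon$ closes, for $C^2$ membranes in two or three dimensions whose curvatures differ at every contact point. The answer is governed by a Hardy constant $\kappa_*$.

At contact, weak solutions with bounded Lipschitz nonlinearities are unique if the upper slopes of the two membrane influxes sum to less than $\kappa_*$. For every value above $\kappa_*$ we construct a smooth flux for which a constant rest state is the initial value of a continuum of bounded solutions. The original calcium model stays well posed, but its rapid-equilibrium reduction loses uniqueness in an explicit planar example.

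The error constant of the scheme is uniform in $\varepsilon$ if the absolute slopes sum to less than $\kappa_*$. If the outflux slopes at a rest state are nonnegative and sum to more than $\kappa_*$, then small steps $\Delta t\ge C(\varepsilon+h^2)$ amplify suitable small errors by $e^{c/\Delta t}$. For affine fluxes and fine meshes we find the exact asymptotic critical step. A stabilizing boundary term removes this restriction.

## 1. Introduction

Calcium in a neuron diffuses within the cytosol and the ER, and crosses their membranes through channels and pumps. The two membranes are often very close. The ER forms many contacts with the plasma membrane [2], and calcium microdomains arise in the thin layers of cytosol at such junctions [3]. The analysis of Guan and Queisser [1] excludes contact, and its constants depend on the distance between the membranes. We ask which of its conclusions survive as this distance tends to zero.

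Let $\Omega_e\subset\Omega^0$ be bounded $C^2$ domains in $\mathbb R^n$, $n=2,3$. Put $\Upsilon=\partial\Omega_e$, and suppose that the contact set $Z=\Upsilon\cap\partial\Omega^0$ is nonempty. The cell is $\Omega=\{x:\operatorname{dist}(x,\Omega^0)<\varepsilon\}$ for $\varepsilon>0$, and $\Omega=\Omega^0$ for $\varepsilon=0$. The cytosol is $\Omega_c=\Omega\setminus\overline{\Omega}_e$.

At $z\in Z$ take coordinates $(x',x_n)$ centered at $z$, with $x_n$ along the common outer normal. Locally $\Upsilon$ and $\partial\Omega^0$ are graphs $x_n=\zeta_-(x')$ and $x_n=\zeta_+(x')$, with quadratic Taylor polynomials $q_-$ and $q_+$. We assume throughout that
$$q_z:=q_+-q_-\not\equiv0\qquad\text{for every }z\in Z. \tag{1.1}$$
The form $q_z\ge0$ may be degenerate, so a tubule may touch along a curve.

The cytosolic calcium $u$, the buffer $b$, the ER calcium $u_e$ and the vector $p$ of gating variables satisfy
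$$\begin{aligned}
&\partial_tu-D_c\Delta u=f(b,u),\quad \partial_tb-D_b\Delta b=f(b,u)&&\text{in }\Omega_c,\\
&\partial_tu_e-D_e\Delta u_e=0&&\text{in }\Omega_e,\\
&D_c\partial_nu=g_c(u)&&\text{on }\partial\Omega,\\
&-D_c\partial_nu=D_e\partial_nu_e=g_e(u,u_e,p),\quad \partial_tp=G(u,p)&&\text{on }\Upsilon,
\end{aligned}\tag{1.2}$$
for $0<t\le T$, with $\partial_nb=0$ on $\partial\Omega_c$. Each normal points out of the domain of the function concerned.

By the *calcium model* we mean the choice made in [1]:
$$\begin{aligned}
f&=K_b^-(b^0-b)-K_b^+bu,\qquad g_c=C_3^c(c_o-u)-\frac{C_2^cu}{K_n+u}-\frac{C_1^cu^2}{K_p^2+u^2},\\
g_e&=J_S-(C_1^eP+C_3^e)(u_e-u),\qquad J_S=\frac{C_2^eu}{(K_s+u)\phi_m(u_e)}.
\end{aligned}\tag{1.3}$$
All constants are positive. The Lipschitz function $\phi_m\ge m/2$ is the identity on $[m,\infty)$, with $m$ small. The gating variables $p=(c_1,o,c_2)$ follow the Keizer–Levine kinetics [4]. With $P=1-c_1-c_2$ and $o_1=P-o$,
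$$c_1'=k_a^-o_1-k_a^+u^4c_1,\qquad o'=k_b^+u^3o_1-k_b^-o,\qquad c_2'=k_c^+o_1-k_c^-c_2. \tag{1.4}$$
By [1, Remark 1], the theory for separated membranes also covers smooth fluxes that satisfy, for $u,u_e\ge0$,
$$g_c(0)\ge0\ge g_c(c_o),\quad g_c\le C,\quad g_e|_{u=0}\le0\le g_e|_{u_e=0},\quad -C(1+u_e)\le g_e\le C(1+u). \tag{1.5}$$

As in [1], we work with truncated nonlinearities, so $f,g_c,g_e,G$ are globally Lipschitz. We fix nonnegative constants with
$$-\kappa_c\le g_c'\le\gamma_c,\qquad-\kappa_e\le-\partial_ug_e\le\gamma_e,$$
and put $\gamma=\gamma_c+\gamma_e$ and $\kappa=\kappa_c+\kappa_e$. Thus $\gamma$ measures instantaneous positive feedback and $\kappa$ measures stiffness. The geometry enters through
$$\Lambda(\ell)=\inf_{z\in Z}\ \inf_{0\ne\varphi\in C_c^\infty(\mathbb R^{n-1})}\frac{\int(\ell+q_z)(D_c|\nabla\varphi|^2+2\varphi^2)\,dy}{\int\varphi^2\,dy},\qquad \kappa_*=\Lambda(0). \tag{1.6}$$
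For tangent discs of radii $r<R$, one has $\kappa_*=\frac{D_c}8(\frac1r-\frac1R)$. For balls it is four times larger.

The error analysis in [1], like that of Douglas and Dupont [5], uses a trace inequality with an arbitrarily small multiple of the gradient norm. Such an inequality fails at a quadratic cusp. Nazarov and Taskinen [6, 7] showed that the Steklov problem then has continuous spectrum above a threshold of Hardy type. The Robin problem is studied in [8] for sharp and blunted quadratic cusps, and in [9] for milder peaks. The appearance of a Hardy constant is therefore known from linear spectral theory.

Non-uniqueness through expanding self-similar solutions goes back to Haraux and Weissler [10]. Germain and Rupflin [11] relate it to a Hardy-type stability condition for the harmonic map flow. Those examples have unbounded solutions or singular initial data. Implicit-explicit schemes with a relatively bounded explicit part are analyzed in [12], and the stabilization we use is a boundary version of a standard device [13]. An instability of weak Galerkin methods with explicit Robin fluxes is the subject of [14], whereas our spaces are conforming. To our knowledge, neither of the two thresholds below has been obtained before.

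Under (1.1) we prove the following.

- **Uniqueness.** For bounded nonlinearities, weak solutions at contact are unique if $\gamma<\kappa_*$. For each $\gamma>\kappa_*$ uniqueness fails for some smooth bounded flux satisfying (1.5), with constant initial data and bounded solutions.
- **Boundedness.** The calcium model is well posed at contact, with bounds independent of $\varepsilon$. Conditions (1.5) alone no longer imply boundedness.
- **Stability.** If $\gamma<\kappa_*$ and $\kappa<\Lambda(\ell)$, the scheme of [1] has an error constant independent of $\varepsilon$ for small steps with $\ell\Delta t\le\varepsilon$. If the outflux slopes at a rest state are nonnegative and sum to more than $\Lambda(\ell)$, it is exponentially unstable for small steps with $\ell\Delta t\ge\varepsilon$ and $h^2\le c\Delta t$.

These results are consistent with [1], where $\varepsilon>0$ is fixed. We do not treat equality in the thresholds.

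Section 2 contains the trace inequalities. Section 3 treats the continuous problem. Sections 4 and 5 give the upper and lower bounds for the scheme. Section 6 applies the results to coefficients from [1], and Section 7 concludes.

## 2. Lemmas

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product on the relevant domain, and $\|\cdot\|_\Gamma$ and $\langle\cdot,\cdot\rangle_\Gamma$ on a surface $\Gamma$. Traces are defined locally, away from $Z$. We always take $0\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ sufficiently small. Constants $c,C>0$ do not depend on $\varepsilon$, on the mesh size $h$, or on the time step $\tau=\Delta t$. Put
$$E_\tau(v)=D_c\|\nabla v\|^2+\frac2\tau\|v\|^2,\qquad v\in H^1(\Omega_c).$$

**Lemma 2.1.** *We have*
$$0<\kappa_*=D_c\inf_{z,\varphi}\frac{\int q_z|\nabla\varphi|^2}{\int\varphi^2}<\infty,$$
*and it suffices to take $\varphi$ supported in $\{q_z>0\}$. A point $z$ contributes $D_ca/4$ if $q_z=ay_1^2$, and $D_ca$ if $q_z=a(y_1^2+y_2^2)$. The function $\Lambda$ is an increasing homeomorphism of $[0,\infty)$ onto $[\kappa_*,\infty)$.*

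*Proof.* Replacing $\varphi$ by $\varphi(\cdot/r)$ and letting $r\to0$ removes the term $2q_z\varphi^2$ from $\Lambda(0)$. Cutting $\varphi$ off within distance $\delta$ of $\{q_z=0\}$ changes both integrals by $o(1)$, because $q_z\le C\delta^2$ there.

The stated values follow from the sharp Hardy inequality $\int|y|^2|\nabla\varphi|^2\ge(d/2)^2\int\varphi^2$ in $\mathbb R^d$. For $q_z=ay_1^2$ in $\mathbb R^2$, stretch the test function in $y_2$. The largest eigenvalue of $q_z$ is continuous and positive on the compact set $Z$, so $\kappa_*>0$.

Finally, $\Lambda$ is an infimum of affine functions of slope at least $2$. It is therefore strictly increasing, unbounded, concave and upper semicontinuous, which gives continuity on $[0,\infty)$. ∎

**Lemma 2.2.** *Let $\ell\ge0$ and $0<\lambda<\Lambda(\ell)$. There are $\tau_0,\varepsilon_0>0$ such that, for $\tau\le\tau_0$ and $\ell\tau\le\varepsilon\le\varepsilon_0$,*
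$$\lambda\|v\|_\Gamma^2\le E_\tau(v),\qquad v\in H^1(\Omega_c),\quad\Gamma\in\{\partial\Omega,\Upsilon\}. \tag{2.1}$$
*In particular, for $\lambda<\kappa_*$ and all $0\le\varepsilon\le\varepsilon_0$,*
$$\lambda\|v\|_\Gamma^2\le D_c\|\nabla v\|^2+C\|v\|^2. \tag{2.2}$$

*Proof.* Near $z\in Z$ let $H_\varepsilon(x')$ be the vertical thickness of $\Omega_c$. Then $H_0=\zeta_+-\zeta_-$, and
$$H_0+\varepsilon\le H_\varepsilon\le H_0+(1+o(1))\varepsilon\qquad\text{as }(x',\varepsilon)\to0. \tag{2.3}$$

*Density.* After a rotation, $\partial_1^2H_0>0$ near $0$. Each line parallel to the $x_1$-axis then contains at most one zero of $H_0$, so $Z$ has surface measure zero. Also $H_0$ is bounded by a constant times the squared distance to its zero set. For $\varepsilon=0$, the part of $\Omega_c$ within distance $\delta$ of $Z$ thus has volume $o(\delta^2)$. Truncation, cutoff and mollification show that smooth functions vanishing near $Z$ are dense in $H^1(\Omega_c)$. For every $\varepsilon$ we may therefore assume that $v$ is smooth.

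*An inequality on the tangent plane.* Fix $\delta>0$ and write $H=H_\varepsilon$. For $\varphi$ supported in a small enough interval or square about $0$, we claim
$$\int H\Big(D_c|\nabla\varphi|^2+\frac2\tau\varphi^2\Big)dx'\ge(1-\delta)\Lambda(\ell)\int\varphi^2dx'. \tag{2.4}$$
If $q_z$ is definite, then $H\ge(1-\delta)(\ell\tau+q_z)$, and we substitute $x'=\sqrt\tau\,y$.

Otherwise $n=3$ and $q_z=ax_1^2$. Let $\xi(x_2)$ minimize $H_0(\cdot,x_2)$ over the closed side of the square. Then $H\ge(1-\delta)(\ell\tau+a(x_1-\xi(x_2))^2)$, and we argue on each line $x_2=\text{const}$. The one-dimensional infimum in (1.6) is at least $\Lambda(\ell)$, as stretching in $y_2$ shows.

*The local trace inequality.* Shrink the chart and $\varepsilon_0$ so that $H$ and the slopes of both membranes are at most $\delta$. For $v$ supported in the chart, put $v_s(x')=v(x',\zeta_-(x')+sH(x'))$ for $0\le s\le1$. Then $dx=H\,dx'ds$ and $|\nabla v_s|\le(1+\delta)|\nabla v|$. By (2.4),
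$$(1-\delta)\Lambda(\ell)\int_0^1\|v_s\|_{L^2(dx')}^2\,ds\le(1+\delta)^2E_\tau(v).$$
Integration along vertical segments gives $\|v_s-v_{s'}\|_{L^2(dx')}^2\le\delta\|\nabla v\|^2$. Take $s'=0$ or $1$. For small $\delta$ we obtain (2.1) for such $v$, with a constant $\lambda'>\lambda$.

*Patching.* Take a finite smooth partition $\sum\chi_i^2=1$, where $\chi_0$ vanishes near $Z$ and the other $\chi_i$ are supported in these charts. On the support of $\chi_0$ the membranes are uniformly separated, so
$$\|\chi_0v\|_\Gamma^2\le C\|\chi_0v\|\,\|\chi_0v\|_{H^1}\le C\sqrt\tau\,E_\tau(\chi_0v).$$
Since $\sum E_\tau(\chi_iv)\le(1+C\tau)E_\tau(v)$, (2.1) follows for small $\tau$. For (2.2), take $\ell=0$ and $\tau=\tau_0$. ∎

Let $S_h(\Omega_c)$ and $S_h(\Omega_e)$ be finite-dimensional subspaces of $W^{1,\infty}$ that contain the constants. All integrals are taken over the exact domains. For the lower bounds we assume that each $v\in C_c^\infty(\mathbb R^n)$ has an interpolant $I_hv\in S_h(\Omega_c)$, supported within distance $Ch$ of $\operatorname{supp}v$, with
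$$\|v-I_hv\|_{L^\infty}+h\|\nabla(v-I_hv)\|_{L^\infty}\le Ch^2\|v\|_{W^{2,\infty}(\mathbb R^n)}. \tag{2.5}$$
This holds, for instance, for the restriction to $\Omega_c$ of $P_k$ elements, $k\ge1$, on a shape-regular mesh covering it.

**Lemma 2.3.** *Assume (2.5), and let $\ell\ge0$ and $\lambda>\Lambda(\ell)$. There are $c,\tau_0>0$ such that, if $\tau\le\tau_0$, $\varepsilon\le\ell\tau$ and $h^2\le c\tau$, some $\psi\in S_h(\Omega_c)$ satisfies*
$$E_\tau(\psi)<\lambda\|\psi\|_\Gamma^2,\qquad\|\psi\|_\Gamma\ge c\tau,\qquad\|\psi\|_{W^{1,\infty}}\le1$$
*for both $\Gamma=\partial\Omega$ and $\Gamma=\Upsilon$.*

*Proof.* Choose $z$ and $\varphi$ with $\int\varphi^2=1$ and quotient $\lambda'<\lambda$ in (1.6). Let $v=\varphi(x'/\sqrt\tau)\chi(x_n/\sqrt\tau)$, where $\chi$ is a cutoff equal to $1$ near $0$. On $\Omega_c\cap\operatorname{supp}v$ we have $|x_n|\le C\tau$, so the second factor equals $1$ there. By (2.3),
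$$E_\tau(v)\le\tau^{(n-1)/2}(\lambda'+o(1)),\qquad\|v\|_\Gamma^2=\tau^{(n-1)/2}(1+o(1)).$$
The support of $v-I_hv$ meets $\Omega_c$ in volume $O(\tau^{(n+1)/2})$ and meets $\Gamma$ in area $O(\tau^{(n-1)/2})$. Hence
$$E_\tau(v-I_hv)+\|v-I_hv\|_\Gamma^2\le C\tau^{(n-1)/2}\,h^2/\tau.$$
Take $\psi=c\sqrt\tau\,I_hv$, and use $n\le3$. ∎

Let $V=H^1(\Omega_c)^2\times H^1(\Omega_e)$, $\mathbf u=(u,b,u_e)$ and $\mathbf v=(v,v_b,v_e)$. Define
$$\begin{aligned}
a(\mathbf u,\mathbf v)&=D_c(\nabla u,\nabla v)+D_b(\nabla b,\nabla v_b)+D_e(\nabla u_e,\nabla v_e),\\
\mathcal F(\mathbf u,p;\mathbf v)&=(f,v+v_b)+\langle g_c,v\rangle_{\partial\Omega}+\langle g_e,v_e-v\rangle_\Upsilon.
\end{aligned}$$

**Lemma 2.4.** *Let $\mathbf w=(w,w_b,w_e)=\mathbf u_1-\mathbf u_2$ and $\pi=p_1-p_2$. Then*
$$\mathcal F(\mathbf u_1,p_1;\mathbf v)-\mathcal F(\mathbf u_2,p_2;\mathbf v)=\langle\omega w,v\rangle_{\partial\Omega_c}+R,$$
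*where $-\kappa_c\le\omega\le\gamma_c$ on $\partial\Omega$ and $-\kappa_e\le\omega\le\gamma_e$ on $\Upsilon$. For every $\delta>0$,*
$$|R|\le\delta(\|\mathbf w\|_V^2+\|\mathbf v\|_V^2)+C_\delta(\|\mathbf w\|^2+\|\mathbf v\|^2+\|\pi\|_\Upsilon^2).$$

*Proof.* Let $\omega$ be the difference quotient in $u$ of $g_c$, respectively of $-g_e$. Then
$$|R|\le C\|\mathbf w\|\|\mathbf v\|+C(\|w_e\|_\Upsilon+\|\pi\|_\Upsilon)(\|v\|_\Upsilon+\|v_e\|_\Upsilon)+C\|w\|_\Upsilon\|v_e\|_\Upsilon.$$
Every boundary product contains $\pi$ or a trace from the fixed smooth domain $\Omega_e$, where $\|v_e\|_\Upsilon^2\le C\|v_e\|\|v_e\|_{H^1}$. Apply (2.2) and Young's inequality. ∎

## 3. Existence, Uniqueness and Boundedness at a Contact

A *weak solution* is a pair $\mathbf u\in L^2(0,T;V)\cap H^1(0,T;V^*)$, $p\in H^1(0,T;L^2(\Upsilon))$ with given initial values in $L^2$, such that for almost every $t$
$$(\partial_t\mathbf u,\mathbf v)+a(\mathbf u,\mathbf v)=\mathcal F(\mathbf u,p;\mathbf v)\quad(\mathbf v\in V),\qquad\partial_tp=G(u,p).$$
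Constants are admissible test functions, so no calcium enters through $Z$.

### 3.1. Wellposedness below the threshold

**Theorem 3.1.** *Let $f,g_c,g_e,G$ be bounded and Lipschitz, and let $0\le\varepsilon\le\varepsilon_0$. Then a weak solution exists. If $\gamma<\kappa_*$, it is unique, and the difference of two solutions satisfies*
$$\sup_{t\le T}\big(\|\mathbf w\|^2+\|\pi\|_\Upsilon^2\big)+\int_0^T\|\mathbf w\|_V^2\,dt\le C\big(\|\mathbf w(0)\|^2+\|\pi(0)\|_\Upsilon^2\big). \tag{3.1}$$

*Proof.* Consider the triples of space-time functions bounded by $\sup|f|$, $\sup|g_c|$ and $\sup|g_e|$. They form a closed convex subset of $L^2$. Given such a triple, solve the linear problems with these right-hand sides, which is possible by (2.2). Then solve the ODE pointwise and evaluate $f,g_c,g_e$. This defines a continuous map of the set into itself.

Along a subsequence of any sequence of triples, the solutions and their traces converge in $L^2$ locally away from $Z$, by the Aubin–Lions lemma. The same then holds for $p$. Since the nonlinearities are bounded and $Z$ has surface measure zero, the images converge in $L^2$. Schauder's theorem gives a solution.

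Now let $\gamma<\kappa_*$, and test the difference of the equations with $\mathbf w$. By (2.2), for some $\delta>0$,
$$\langle\omega w,w\rangle_{\partial\Omega_c}\le\gamma_c\|w\|_{\partial\Omega}^2+\gamma_e\|w\|_\Upsilon^2\le(1-\delta)D_c\|\nabla w\|^2+C\|w\|^2.$$
Also $\frac d{dt}\|\pi\|_\Upsilon^2\le C(\|w\|_\Upsilon+\|\pi\|_\Upsilon)\|\pi\|_\Upsilon$. Lemma 2.4 and the inequalities of Young and Gronwall give (3.1). ∎

Call data or solutions of the calcium model *admissible* if they are bounded, $u,u_e\ge0$, $0\le b\le b^0$, and $p$ lies in the simplex $\Sigma=\{c_1,o,c_2,o_1\ge0\}$.

**Theorem 3.2.** *For admissible data and $0\le\varepsilon\le\varepsilon_0$, the calcium model has exactly one admissible weak solution. It satisfies $u,u_e\le M_0+M_1t$, where $M_0,M_1$ depend only on $\Omega_e$, the coefficients and a bound for the data.*

*Proof.* Choose $\Theta\in C^2(\overline\Omega_e)$ with $\Theta\le0$, such that $\Theta=0$ and $D_e\partial_n\Theta\ge2C_2^e/m\ge J_S$ on $\Upsilon$. Put $M(t)=M_0+M_1t$, where
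$$M_0=\max\{c_o,\ \sup u(0),\ \sup(u_e(0)-\Theta)\},\qquad M_1=\max\{K_b^-b^0,\ D_e\sup\Delta\Theta\}.$$
In the nonlinearities, project $b$ onto $[0,b^0]$ and $p$ onto $\Sigma$. Replace $u,u_e$ by their projections $\hat u,\hat u_e$ onto $[0,M]$, where $M\ge M(T)$. The truncated system has $\gamma=0$, so Theorem 3.1 applies.

Testing with negative parts and with $(b-b^0)^+$ gives $u,u_e\ge0$ and $0\le b\le b^0$. The system (1.4) is the forward equation of a four-state Markov chain, so it preserves $\Sigma$.

Now test with $v=(u-M(t))^+$ and $v_e=(u_e-M(t)-\Theta)^+$. By the choice of $\Theta$, $M_0$ and $M_1$, the bulk terms and the terms containing $g_c$ and $J_S$ are nonpositive. Hence
$$\frac12\frac d{dt}(\|v\|^2+\|v_e\|^2)\le-\int_\Upsilon(C_1^eP+C_3^e)(\hat u_e-\hat u)(v_e-v)\le0.$$
The last step holds because both differences have the sign of $u_e-u$ on $\Upsilon$. Thus $v=v_e=0$, and the truncation is inactive. Any two admissible solutions solve the same truncated system for large $M$, so they coincide. ∎

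### 3.2. Counterexamples

The next lemma constructs solutions that leave their initial value instantly at a contact point.

**Lemma 3.1.** *Let $\varepsilon=0$. Let the nonlinearities be bounded and Lipschitz, with $f\ge0$, $g_c\ge0$ and $g_e\le0$ at $u=0$. Take constant initial data with $u(0)\ge0$, and put*
$$F(s)=g_c(s)-g_e(s,u_e(0),p(0)).$$
*Let $z\in Z$, let $O\subset\mathbb R^{n-1}$ be bounded and open, and let $\Phi\in C^\infty(\overline O)$ be negative on $\partial O$. If*
$$-D_c\operatorname{div}(q_z\nabla\Phi)<F(\Phi)\qquad\text{on }\{\Phi\ge0\}, \tag{3.2}$$
*then some weak solution satisfies $\liminf_{t\downarrow0}\|u(t)\|_{L^\infty}\ge\max\Phi$.*

*Proof.* We add the usual thin-domain corrector to a self-similar profile. Put $r=\sqrt{\nu t}$, $y=x'/r$ and $s=x_n/r^2$. In the chart at $z$, for $y\in O$, define
$$\Psi=\Phi(y)+r^2\Big(A(y)s+\tfrac12B(y)s^2\Big),\qquad B=\delta-\Delta\Phi.$$
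We choose $\delta$, $A$ and $\nu$ in this order. On $\overline\Omega_c$ the variable $s$ stays bounded. As $r\to0$, the outer normal derivatives of $\Psi$ on $\partial\Omega$ (sign $+$) and on $\Upsilon$ (sign $-$) converge uniformly to
$$N_\pm=\pm(A+Bq_\pm-\nabla q_\pm\cdot\nabla\Phi).$$
Their sum is $\delta q_z-\operatorname{div}(q_z\nabla\Phi)$. By (3.2), for small $\delta>0$ the two functions
$$g_c(\Phi)-D_cN_+,\qquad-g_e(\Phi,u_e(0),p(0))-D_cN_-$$
have a positive sum on the compact set $\{\Phi\ge0\}$. Choose a continuous $A$ that makes them equal, and approximate it uniformly by a smooth one. Both functions are then positive on that set. Moreover,
$$\partial_t\Psi-D_c\Delta\Psi\le(C\nu-D_c\delta)r^{-2}+C.$$
Fix $\nu$ with $C\nu<D_c\delta$. There are then $t_0,\eta>0$ such that, for $t\le t_0$ and wherever $\Psi>0$,
$$\partial_t\Psi-D_c\Delta\Psi\le-\sup|f|,\quad D_c\partial_n\Psi\le g_c(\Psi)\ \text{on }\partial\Omega,\quad D_c\partial_n\Psi\le-g_e(\Psi,u_e,p)\ \text{on }\Upsilon, \tag{3.3}$$
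provided that $|u_e-u_e(0)|+|p-p(0)|\le\eta$.

Let $\underline u=\Psi^+$, extended by zero. It is locally Lipschitz for $0<t\le t_0$, since $\Phi<0$ on $\partial O$. Replace $u$ by $\max(u,\underline u)$ in all four nonlinearities. The existence proof of Theorem 3.1 applies unchanged and gives a solution on $[0,t_0]$.

We have $|p-p(0)|\le t\sup|G|$. Also $|u_e-u_e(0)|$ is bounded by the solution of the heat equation in $\Omega_e$ with zero initial value and boundary flux $\sup|g_e|$, which tends to zero uniformly as $t\to0$. After decreasing $t_0$, the proviso in (3.3) holds.

Let $v\ge0$ be smooth and vanish near $Z$. Multiply the first inequality in (3.3) by $v\min(j\Psi^+,1)$ and integrate by parts. Discard the nonnegative term containing $|\nabla\Psi|^2$, and let $j\to\infty$. On $\{\underline u=0\}$ use the sign conditions. This gives
$$(\partial_t\underline u,v)+D_c(\nabla\underline u,\nabla v)\le(f(b,\underline u),v)+\langle g_c(\underline u),v\rangle_{\partial\Omega}-\langle g_e(\underline u,u_e,p),v\rangle_\Upsilon.$$
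By density and (2.2), this holds for all nonnegative $v\in H^1(\Omega_c)$.

Subtract the equation for $u$ and take $v=(\underline u-u)^+$. Where $v>0$ the nonlinear terms coincide, so $\|v\|$ is nonincreasing on $(0,t_0]$. It tends to zero as $t\to0$, because $\underline u\to0$ in $L^2$ and $u(0)\ge0$. Hence $u\ge\underline u$, and the modification is inactive. Theorem 3.1 continues the solution to $[0,T]$. Finally, $\|\underline u(t)\|_{L^\infty}\ge\max\Phi-Ct$. ∎

**Theorem 3.3.** *Let $\varepsilon=0$, let $f$ be as in (1.3), and let $g_c=0$.*

(a) *For every $\gamma>\kappa_*$ there is a smooth bounded flux $g_e(u,u_e)$, satisfying (1.5) and $|\partial_ug_e|\le\gamma$, for which a positive constant equilibrium is the initial value of a continuum of bounded nonnegative weak solutions.*

(b) *There are a smooth bounded flux $g_e$, satisfying (1.5) and independent of $u$, and positive constant data for which no bounded nonnegative weak solution exists on any time interval.*

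*Proof.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/2,\infty)$. Take $u_e(0)=1$, and truncate $f$ as in Theorem 3.2.

(a) By Lemma 2.1 there are $z\in Z$ and a smooth connected domain $O\Subset\{q_z>0\}$ on which $-D_c\operatorname{div}(q_z\nabla\cdot)$ has first Dirichlet eigenvalue $\lambda<\gamma$. Let $\varphi>0$ be the eigenfunction with maximum $1$. Choose $0<\theta\le1$ with $\lambda(1+2\theta)<\gamma$, and put $\Phi=\varphi+\theta\varphi^2-\delta$. By Hopf's lemma, $\varphi$ and $\nabla\varphi$ have no common zero in $\overline O$. So, for some $c_0>0$ independent of $\delta$,
$$-D_c\operatorname{div}(q_z\nabla\Phi)=\lambda\varphi(1+2\theta\varphi)-2\theta D_cq_z|\nabla\varphi|^2\le\gamma\varphi-c_0.$$
Fix $0<\delta<\min\{1/4,c_0/(4\gamma)\}$. The right side is then less than $\gamma(\Phi-3\delta)$.

Let $\beta$ be a symmetric mollification, at scale $\delta$, of $\gamma\,(\min\{s-3\delta,6-s\})^+$. Then $\beta\ge0$, $|\beta'|\le\gamma$, $\beta$ vanishes outside $[2\delta,7]$, and $\beta(s)\ge\gamma(s-3\delta)$ for $s\le2$. Define
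$$g_e(u,u_e)=-\beta(u)\chi(u_e).$$
This flux satisfies (1.5), and (3.2) holds with $F=\beta$.

The state $u=\delta$, $b=K_b^-b^0/(K_b^-+K_b^+\delta)$, $u_e=1$ is an equilibrium. Lemma 3.1 gives a second solution with these data, and it has $\|u(t)\|_{L^\infty}>1/2$ for all small $t>0$. Testing with negative parts, $(b-b^0)^+$, $(u_e-1)^+$ and $(u-7-K_b^-b^0t)^+$ shows that this solution is nonnegative and bounded. The truncation of $f$ is inactive for large $M$. Remaining at rest until an arbitrary time and then following this solution gives a continuum of solutions.

(b) Take $g_e=-\chi(u_e)$, $u(0)=1$ and $b(0)=b^0$, so that $F\equiv1$. A bounded nonnegative solution has $b\le b^0$ and solves the truncated system for some $M$. That system has a unique solution, since $\gamma=0$.

The function $\operatorname{div}(q_z\nabla\log(1+|y|^2))$ is bounded. Hence $\Phi=K-c\log(1+|y|^2)$ satisfies (3.2) for one small $c>0$ and every $K$, with $O$ a large ball. By Lemma 3.1 the unique solution satisfies $\|u(t)\|_{L^\infty}\to\infty$ as $t\downarrow0$, a contradiction. ∎

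**Remark 1.** In (a) the release channel is closed for all concentrations near the rest value. The additional solutions attain their initial data in $L^2$, but not uniformly near $z$.

## 4. Error Estimate with a Constant Independent of the Gap

Let $V_h=S_h(\Omega_c)^2\times S_h(\Omega_e)$, $\tau=T/N$ and $t_j=j\tau$. For fixed $\sigma\ge0$, define $\mathbf U^j=(U^j,U_b^j,U_e^j)\in V_h$ by
$$\frac1\tau(\mathbf U^{j+1}-\mathbf U^j,\mathbf v)+a(\mathbf U^{j+1},\mathbf v)+\sigma\langle U^{j+1}-U^j,v\rangle_{\partial\Omega_c}=\mathcal F(\mathbf U^j,p^j;\mathbf v),\qquad\mathbf v\in V_h. \tag{4.1}$$
Here $p^j$ is the value at $t_j$ of the solution of the gating ODE, started from $p(0)$ and driven by the piecewise linear interpolant of $U^0,\dots,U^j$. For $\sigma=0$ this is the scheme of [1, Section 6]. For every $\sigma$, a step consists of three independent linear problems.

Suppose that the exact solution satisfies $\mathbf u\in H^1(0,T;V)$. Put $\mathbf e^j=\mathbf U^j-\mathbf u(t_j)$ and
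$$\mathcal R=\int_0^T\big(\|\partial_t\mathbf u\|_V^2+\|\partial_tp\|_\Upsilon^2\big)dt,\qquad
\mathcal A_h=\inf_{\mathbf W\in H^1(0,T;V_h)}\Big(\max_t\|\mathbf u-\mathbf W\|_V^2+\int_0^T\|\partial_t(\mathbf u-\mathbf W)\|^2dt\Big).$$
For $P_k$ elements and smooth solutions, $\mathcal A_h=O(h^{2k})$.

**Theorem 4.1.** *Let $\gamma<\kappa_*$ and $\mathbf u\in H^1(0,T;V)$. Assume one of the following:*

1. *$\sigma=0$ and $\kappa<\kappa_*$;*
2. *$\sigma=0$ and $\ell\tau\le\varepsilon$, for a fixed $\ell$ with $\kappa<\Lambda(\ell)$;*
3. *$2\sigma\ge\max\{\kappa_c,\kappa_e\}$.*

*Then there are $\tau_0$ and $C$, independent of $\varepsilon\in[0,\varepsilon_0]$ and of $V_h$, such that for $\tau\le\tau_0$*
$$\max_{j\le N}\|\mathbf e^j\|^2+\tau\sum_{j=1}^N\|\mathbf e^j\|_V^2\le C\big(\|\mathbf e^0\|_V^2+\tau^2\mathcal R+\mathcal A_h\big). \tag{4.2}$$

*Proof.* Case 1 is case 2 with $\ell=0$. Fix $\mathbf W$, and let $\mathcal E$ be $\tau^2\mathcal R$ plus the expression minimized in $\mathcal A_h$. Put $\boldsymbol\xi^j=\mathbf U^j-\mathbf W(t_j)$, with first component $\xi^j$, and $\pi^j=p^j-p(t_j)$.

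Average the exact equation over $[t_j,t_{j+1}]$ and use (2.2). This shows that $(\mathbf W(t_j),p(t_j))$ satisfies (4.1) up to a residual $r^j$ with $\tau\sum\|r^j\|_{V^*}^2\le C\mathcal E$. Gronwall's inequality for the ODE gives
$$\|\pi^j\|_\Upsilon^2\le C\tau\sum_{i\le j}\|\boldsymbol\xi^i\|_V^2+C\mathcal E. \tag{4.3}$$

Test the error equation with $\boldsymbol\xi^{j+1}$, and write $\xi_\pm=\xi^{j+1}\pm\xi^j$. The left side is at least
$$\frac{\|\boldsymbol\xi^{j+1}\|^2-\|\boldsymbol\xi^j\|^2+\|\xi_-\|^2}{2\tau}+a(\boldsymbol\xi^{j+1},\boldsymbol\xi^{j+1})+\frac\sigma2\Big(\|\xi^{j+1}\|_{\partial\Omega_c}^2-\|\xi^j\|_{\partial\Omega_c}^2+\|\xi_-\|_{\partial\Omega_c}^2\Big).$$
On the right we use Lemma 2.4. On the membrane with index $i\in\{c,e\}$,
$$4\omega\xi^j\xi^{j+1}=\omega\xi_+^2-\omega\xi_-^2\le\gamma_i\xi_+^2+\kappa_i\xi_-^2.$$
Apply (2.2) to $\xi_+$. For $\xi_-$, apply (2.1) in case 2, and use $\kappa_i\le2\sigma$ in case 3. By the parallelogram identity, for some $\delta>0$,
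$$\langle\omega\xi^j,\xi^{j+1}\rangle_{\partial\Omega_c}\le\frac{1-\delta}2D_c\big(\|\nabla\xi^{j+1}\|^2+\|\nabla\xi^j\|^2\big)+\frac{\|\xi_-\|^2}{2\tau}+\frac\sigma2\|\xi_-\|_{\partial\Omega_c}^2+C\|\xi_+\|^2.$$

The terms in $\xi_-$ cancel against the left side. After summation in $j$, a fraction $\delta$ of the gradient terms remains. It absorbs the small multiples of $\|\boldsymbol\xi^j\|_V^2$ that come from $R$ and $r^j$. With (4.3), the quantity $X_J=\|\boldsymbol\xi^J\|^2+\tau\sum_{j\le J}\|\boldsymbol\xi^j\|_V^2$ satisfies
$$X_J\le C(\|\boldsymbol\xi^0\|_V^2+\mathcal E)+C\tau\sum_{j\le J}X_j.$$
The discrete Gronwall inequality and the triangle inequality give (4.2). ∎

**Remark 2.** The theorem controls the constant in (4.2). The quantities $\mathcal R$ and $\mathcal A_h$ depend on the exact solution, and we do not claim that its derivatives are bounded uniformly in $\varepsilon$.

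## 5. Lower Bound for the Error above the Threshold

Let $(\bar{\mathbf u},\bar p)$ be a constant rest state, so that $f,g_c,g_e,G$ all vanish there. Assume that, for constants $\bar\kappa_c,\bar\kappa_e,L\ge0$,
$$|g_c(\bar u+s)+\bar\kappa_cs|+|g_e(\bar u+s,\bar u_e,\bar p)-\bar\kappa_es|\le Ls^2,\qquad s\in\mathbb R. \tag{5.1}$$
Put $\bar\kappa=\bar\kappa_c+\bar\kappa_e$. Condition (5.1) holds at a positive rest state of the calcium model, for any Lipschitz truncation that is inactive near that state. For pure leak fluxes it holds with $L=0$.

**Theorem 5.1.** *Assume (2.5) and (5.1), and fix $\ell\ge0$ with $\Lambda(\ell)<\bar\kappa$. There are $c,\tau_0>0$ with the following property. If*
$$\tau\le\tau_0,\qquad\varepsilon\le\ell\tau,\qquad h^2\le c\tau,$$
*then there is $\psi\in S_h(\Omega_c)$, with $\|\psi\|_{W^{1,\infty}}\le1$, such that the scheme with $\sigma=0$, $\mathbf U^0=\bar{\mathbf u}+(\alpha\psi,0,0)$ and $p(0)=\bar p$ satisfies the following.*

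(a) *For every $\alpha>0$ if $L=0$, and otherwise for all sufficiently small $\alpha>0$ (depending on $\varepsilon,\tau,V_h$),*
$$\tau\sum_{j=1}^N\|U^j-\bar u\|_{H^1}^2\ge\alpha^2e^{c/\tau}.$$

(b) *If $\alpha=\tau^s$ for a fixed $s>0$, and $\tau$ is small depending on $s$, then*
$$\max_{j\le C_s|\log\tau|}\|U^j-\bar u\|_{L^\infty}\ge c_s|\log\tau|^{-1/2}.$$

For the rest state $\mathcal R=\mathcal A_h=0$. So (a) forces the constant in (4.2) to be exponentially large in $1/\tau$. By (b), the nonlinear terms cannot keep the error at any algebraic order in the maximum norm.

*Proof.* We have no spectral gap for the linearized step that is uniform in $\varepsilon$ and $h$. We therefore follow a Rayleigh quotient, which perturbations can decrease only at second order.

*The principal part.* On $S_h(\Omega_c)$ use the inner product $(w,v)_\tau=\tau^{-1}(w,v)+D_c(\nabla w,\nabla v)$. For the other two components use the same formula with $D_b$ and $D_e$. By (2.2) and the trace inequality on $\Omega_e$,
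$$\|v\|\le\tau^{1/2}\|v\|_\tau,\qquad\|v\|_{\partial\Omega_c}\le C\|v\|_\tau,\qquad\|v_e\|_\Upsilon\le C\tau^{1/4}\|v_e\|_\tau. \tag{5.2}$$
Define a self-adjoint operator $\mathcal M$ on $S_h(\Omega_c)$ by
$$(\mathcal Mw,v)_\tau=\tau^{-1}(w,v)-\bar\kappa_c\langle w,v\rangle_{\partial\Omega}-\bar\kappa_e\langle w,v\rangle_\Upsilon.$$
Take $\lambda\in(\Lambda(\ell),\bar\kappa)$, put $\mu=\bar\kappa/\lambda>1$, and let $\psi$ be given by Lemma 2.3. Then
$$(\mathcal M\psi,\psi)_\tau\le\tau^{-1}\|\psi\|^2-\mu E_\tau(\psi)\le-\mu\|\psi\|_\tau^2.$$
Hence $\|\mathcal M\psi\|_\tau\ge\mu\|\psi\|_\tau$. Also $\|\psi\|_\tau\ge c\tau$.

*The couplings.* Write $\mathbf U^j-\bar{\mathbf u}=(w^j,w_b^j,w_e^j)$ and $\pi^j=p^j-\bar p$. From (4.1), (5.2) and the ODE,
$$\begin{aligned}
\|w_b^{j+1}\|_\tau&\le(1+C\tau)\|w_b^j\|_\tau+C\tau\|w^j\|_\tau,\\
\|w_e^{j+1}\|_\tau&\le(1+C\tau^{1/2})\|w_e^j\|_\tau+C\tau^{1/4}(\|w^j\|_\tau+\|\pi^j\|_\Upsilon),\\
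\|\pi^{j+1}\|_\Upsilon&\le(1+C\tau)\|\pi^j\|_\Upsilon+C\tau(\|w^j\|_\tau+\|w^{j+1}\|_\tau).
\end{aligned}$$
Put $Y_j=\|w_b^j\|_\tau+\tau^{1/4}\|w_e^j\|_\tau+\|\pi^j\|_\Upsilon$ and $r^j=w^{j+1}-\mathcal Mw^j$. Then $Y_0=0$. Using (5.1) for $r^j$, we find a constant $C_1$ with
$$\begin{aligned}
\|r^j\|_\tau&\le C_1\big((L\|w^j\|_{L^\infty}+\tau)\|w^j\|_\tau+Y_j\big),\\
Y_{j+1}&\le(1+C_1\sqrt\tau)Y_j+C_1\sqrt\tau\,(\|w^j\|_\tau+\|w^{j+1}\|_\tau).
\end{aligned}\tag{5.3}$$

*Growth.* Fix $\rho\in(1,\mu)$ and $\eta\in(0,1)$ with $\mu\sqrt{1-\eta^2}-\eta\ge\rho$. Let $K=2C_1/(1-\rho^{-1/2})$, and take $\tau_0\le1$ with $1+C_1\sqrt{\tau_0}\le\sqrt\rho$. Define
$$\eta_j=C_1\big(L\|w^j\|_{L^\infty}+(K+1)\sqrt\tau\big).$$
There is $c_2>0$ such that $\sum_{j<J}\eta_j^2\le\eta^2$ whenever
$$J\tau+L^2\sum_{j<J}\|w^j\|_{L^\infty}^2\le c_2. \tag{5.4}$$
Assume (5.4). We prove by induction on $j\le J$ that $w^j\ne0$ and
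$$Y_j\le K\sqrt\tau\,\|w^j\|_\tau,\qquad\theta_j:=\frac{\|\mathcal Mw^j\|_\tau^2}{\|w^j\|_\tau^2}\ge\mu^2\Big(1-\sum_{i<j}\eta_i^2\Big).$$
This holds for $j=0$. If it holds for some $j<J$, then (5.3) gives $\|r^j\|_\tau\le\eta_j\|w^j\|_\tau$. Therefore
$$\|w^{j+1}\|_\tau\ge(\sqrt{\theta_j}-\eta_j)\|w^j\|_\tau\ge\rho\|w^j\|_\tau,$$
and
$$Y_{j+1}\le(K\rho^{-1/2}+2C_1)\sqrt\tau\,\|w^{j+1}\|_\tau=K\sqrt\tau\,\|w^{j+1}\|_\tau.$$
Since $\mathcal M$ is self-adjoint, expanding the squares gives the identity
$$\|\mathcal Mw^{j+1}\|_\tau^2-\theta_j\|w^{j+1}\|_\tau^2=\|\mathcal Mw^{j+1}-\theta_jw^j\|_\tau^2-\theta_j\|r^j\|_\tau^2.$$
So $\theta_{j+1}\ge(1-\eta_j^2)\theta_j$, which completes the induction. We have shown that (5.4) implies
$$\|w^J\|_\tau\ge c\alpha\tau\rho^J. \tag{5.5}$$

*Part (a).* Take $J=\lfloor\min\{c_2/2,T\}/\tau\rfloor$. If $L=0$, then (5.4) holds for every $\alpha$. If $L>0$, it holds for small $\alpha$, since each $w^j$ tends to zero with $\alpha$. By (5.5),
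$$\tau\|w^J\|_{H^1}^2\ge c\tau^2\|w^J\|_\tau^2\ge c\alpha^2\tau^4\rho^{2J}.$$
This gives (a) after decreasing $c$ and $\tau_0$.

*Part (b).* Take $J=\lceil(s+2)|\log\tau|/\log\rho\rceil$. Suppose that $\|w^j\|_{L^\infty}\le c_3J^{-1/2}$ for all $j<J$, where $0<c_3\le1$ and $L^2c_3^2\le c_2/2$. Then (5.4) holds for small $\tau$, and (5.5) gives $\|w^J\|_\tau\ge c/\tau$. On the other hand,
$$(1-\eta)\|w^J\|_\tau\le\|\mathcal Mw^{J-1}\|_\tau\le\tau^{-1/2}\|w^{J-1}\|+C\|w^{J-1}\|_{\partial\Omega_c}\le C\tau^{-1/2}.$$
These bounds are incompatible for small $\tau$. ∎

**Remark 3.** If $\bar\kappa>\kappa_*$, Lemma 2.1 gives a unique $\ell_*>0$ with $\Lambda(\ell_*)=\bar\kappa$. By Theorem 5.1, the scheme of [1] is unstable for
$$C(\varepsilon+h^2)\le\tau\le\tau_0.$$
At contact it thus needs $\tau=O(h^2)$, although diffusion is treated implicitly.

For affine fluxes satisfying (5.1), we have $\gamma=0$ and $\kappa=\bar\kappa$. Theorem 4.1 then applies for every $\ell>\ell_*$, and Theorem 5.1 for every $\ell<\ell_*$. On meshes with $h^2=o(\varepsilon)$, the critical step is therefore
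$$\tau=(1+o(1))\,\frac{\varepsilon}{\ell_*}\qquad(\varepsilon\to0).$$
For the calcium model $\kappa$ may exceed $\bar\kappa$. The two theorems then determine the critical step up to a constant factor, and it is again of order $\varepsilon$.

## 6. Examples

We use the planar cell of [1, Example 4], with radii $1.2$ and $2$, and move the ER until it touches the plasma membrane. We omit the external stimulus and read the fluxes listed there as $g_c$ and $g_e$ in (1.2). Thus $D_c=220$ and, for $u_e\ge m$,
$$\begin{aligned}
g_c&=0.0045(1000-u)-\frac{37.6u}{1.8+u}-\frac{8.5u^2}{0.06^2+u^2},\\
g_e&=\frac{11000u}{(0.18+u)u_e}-(0.829468P+0.038)(u_e-u).
\end{aligned}$$
Here $q_z=y^2/6$, so $\kappa_*=55/6\approx9.2$.

**Example 1.** The function $g_c$ has a zero $\bar u\in(0.04,0.06)$. Solving $f=0$, $G=0$ and $g_e=0$ in turn completes it to a rest state. The second term of $g_c$ alone gives
$$\bar\kappa>\frac{37.6\cdot1.8}{1.86^2}>19>\kappa_*.$$
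Including all terms gives $\bar\kappa\approx250$. For these coefficients the exact problem is well posed up to contact, by Theorem 3.2, while the scheme of [1] needs $\tau=O(\varepsilon+h^2)$.

**Example 2.** The rapid-equilibrium reduction of [4] sets the right sides of the first two equations in (1.4) to zero. With $\varrho=1+u^3k_b^+/k_b^-$, it reads
$$P=(1-c_2)\frac{u^4\varrho}{u^4\varrho+k_a^-/k_a^+},\qquad c_2'=\frac{k_c^+P}{\varrho}-k_c^-c_2.$$
Take the rate constants of [1], for which $k_a^-/k_a^+=0.0192$ and $k_b^+/k_b^-=1500/385.9$. Take also its initial data $u=0.05$, $b=37$, $u_e=250$ and $c_2=5.6625\cdot10^{-3}$, with $b^0=40$.

*At contact the reduced model has two bounded nonnegative weak solutions. For all small $t>0$, one satisfies $\|u(t)\|_{L^\infty}\le0.1$ and the other satisfies $\|u(t)\|_{L^\infty}\ge0.9$.*

*Proof.* The interval $[0,1]$ is invariant for $c_2$, and the bounds in Theorem 3.2 use only $0\le P\le1$. It therefore suffices to solve the truncated system.

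For the first solution, replace $u$ by $\min(u,0.1)$ in the nonlinearities and apply the existence part of Theorem 3.1. For $0.08\le u\le0.1$ we have $g_c<0$ and $g_e(u,250,c_2(0))\ge13.5-1.1-9.5>0$. These signs persist for a short time, as in Lemma 3.1. Testing with $(u-0.08-t\sup|f|)^+$ gives $u\le0.1$ for small $t$, so the modification is inactive. Continue the solution by Theorem 3.1.

For the second solution, let $s(y)=(1+y^4)^{-1}$. Since $ys'=-4s(1-s)$,
$$-D_c(q_zs')'=Q(s):=\tfrac{440}3\,s(1-s)(8s-3).$$
On $[0,1]$ we have $F\ge13.9+R-\Pi$, with the increasing functions
$$R(s)=\frac{205s^4}{s^4+0.0192},\qquad\Pi(s)=\frac{44s}{0.18+s}+\frac{37.6s}{1.8+s}+\frac{8.5s^2}{0.06^2+s^2}.$$
The cubic $Q$ has its local minimum at $1/6$ and its local maximum at $3/4$. Evaluation at the endpoints below and at $3/4$ gives:

| interval | $[0,0.04]$ | $[0.04,0.1]$ | $[0.1,0.25]$ | $[0.25,0.375]$ | $[0.375,0.5]$ | $[0.5,1]$ |
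|---|---|---|---|---|---|---|
| $R\ge$ | 0 | 0 | 0 | 34 | 104 | 156 |
| $\Pi\le$ | 12 | 24 | 39 | 45 | 49 | 60 |
| $F\ge$ | 1.9 | −10.1 | −25.1 | 2.9 | 68.9 | 109.9 |
| $Q\le$ | 0 | −15 | −27.5 | 0 | 37 | 82.5 |

Thus $Q<F$ on $[0,1]$. By uniform continuity, $\Phi=s-\delta$ satisfies (3.2) for small $\delta>0$, with $O$ a long interval. Lemma 3.1 gives the second solution. ∎

So the two fast gating equations cannot be eliminated in this cell. With them the solution is unique. Without them, release can start at the contact point with no stimulus.

## 7. Conclusion

For membranes satisfying (1.1), the constant $\kappa_*$ marks the limit of two results of [1]. Positive feedback below $\kappa_*$ preserves uniqueness at contact, and any larger amount can destroy it. In the uniqueness regime, stiffness below $\kappa_*$ preserves the mesh-independent error estimate, whereas stiffness above $\kappa_*$ at a rest state forces $\Delta t=O(\varepsilon+h^2)$. The full calcium model remains well posed, and the stabilized scheme (4.1) avoids the restriction while keeping the three equations decoupled. The borderline slopes, contacts with $q_z\equiv0$, and the exact critical step for nonlinear pumps remain open.
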